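\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Adaptive Sample Size Bound\\ for Sub-linear Convergent Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An empirical risk minimization (ERM) problem can be solved in stages, by doubling the sample and starting each stage from the previous solution. AlQuabeh, AlBreiki and Azizov give a number of iterations, independent of the sample size, after which a sublinear solver reaches the statistical accuracy of the new stage. We prove their theorem and its underlying warm-start bound, both with smaller constants, from one two-sided estimate of the risk on the new samples. The shortest earlier argument we know of needs a conditioning lemma and the monotonicity of the expected ERM value in the sample size. Ours needs neither, and it never uses independence. Its only probabilistic step is that the empirical risk is unbiased at a fixed point.
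\end{abstract}

\section{Introduction}
A learning algorithm minimizes an empirical risk in place of an expected risk that it cannot evaluate. The distance between the two is called the statistical accuracy, and optimizing far beyond it does not improve the order of the final guarantee \cite{BB}. Adaptive sample size methods exploit this by doing the early work on small samples, where iterations are cheap.

The computational complexity of such a method depends on the quality of the warm start, that is, on how well a solution for $m$ samples does on $n>m$ samples. AlQuabeh, AlBreiki and Azizov \cite[Theorem 1]{AAA} state that an expected optimization error $\delta_m$ grows to at most
\begin{equation}\label{eq:old1}
\delta_m+\frac{n-m}{n}\,(2V_{n-m}+V_m+V_n),
\end{equation}
where $V_k$ is the statistical accuracy of $k$ samples. Their main result \cite[Theorem 2]{AAA} concerns $V_k=k^{-\alpha}$, $n=2m$, and a solver that multiplies the error by at most $T^{-\zeta}$ in $T$ iterations. It says that accuracy $V_m$ is carried to accuracy $V_n$ as soon as
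\begin{equation}\label{eq:old2}
T\ge\left[2^\alpha\left(\frac52+\frac1{2^{\alpha+1}}\right)\right]^{1/\zeta}.
\end{equation}
We prove both statements, with the term $V_n$ removed from \eqref{eq:old1} and the term $1/2^{\alpha+1}$ removed from \eqref{eq:old2}.

Warm-start bounds of this kind appear in \cite{DLH,MR,RTHMP,JM}. The proof in \cite{AAA} splits the error into four differences and refers two of them to a lemma of Mokhtari and Ribeiro \cite{MR}. In their respective settings, \cite[Proposition 1]{RTHMP} and \cite[Proposition 1]{JM} bound the error after doubling by $3V_m$, which is too large to give \eqref{eq:old2} when $\alpha>0$. The closest work, and the simplest earlier proof known to us, is by Daneshmand, Lucchi and Hofmann \cite[Theorem 3]{DLH}. For a warm start independent of the new samples, they obtain the sharper bound $\delta_m+\frac{n-m}{n}V_m$, which already implies \eqref{eq:old1} and \eqref{eq:old2} in that case. Section~\ref{sec:discussion} compares their proof with ours.

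\section{Problem Definition}
Let $\ell(w,z)\ge0$ be a loss, with $w$ in a parameter set $\mathcal H$, and let each of the samples $z_1,\dots,z_N$ have distribution $\mathcal D$. The expected risk, assumed finite, and the empirical risk on an index set $S$ are
\[
L(w)=\E_{z\sim\mathcal D}[\ell(w,z)],\qquad
L_S(w)=\frac1{|S|}\sum_{i\in S}\ell(w,z_i).
\]
Write $L_k$ for the empirical risk on the first $k$ samples and $L_k^*=\inf_{\mathcal H}L_k$. If a minimizer $w_k^*$ exists, then $L_k^*=L_k(w_k^*)$. Expectations are over the samples and any randomness of the solver. As usual, the suprema, infima and losses at iterates are taken to be measurable.

We use two hypotheses, both from \cite{AAA}. The first opens Section 3 of that paper. The second is the meaning given to sublinear convergence in the proof of its Theorem 2.

\begin{assumption}[Statistical Accuracy]\label{ass:stat}
For each fixed index set $S$ of size $k$,
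\[
\E\Big[\sup_{\mathcal H}|L_S-L|\Big]\le V_k .
\]
\end{assumption}

\begin{assumption}[Sublinear Convergence]\label{ass:rate}
There is $\zeta>0$ such that $T$ iterations of the solver on $L_n$, started at $w^{(0)}$, return $w^{(T)}$ with
\[
\E[L_n(w^{(T)})-L_n^*]\le T^{-\zeta}\,\E[L_n(w^{(0)})-L_n^*].
\]
\end{assumption}

The setting of \cite{AAA} also has independent samples and a convex, smooth, Lipschitz loss. We make no further use of those conditions.

\section{Methodology}
We first bound the error of the warm start and then read off the number of iterations.

\subsection{Adaptive Sample Size}
The idea is to measure both $L_n(w_m)$ and $L_n^*$ against a single number, the mean optimal value of the old problem.

\begin{theorem}\label{th:warm}
Let Assumption~\ref{ass:stat} hold and let $1\le m<n\le N$. If $w_m$ is any random point of $\mathcal H$ with $\E[L_m(w_m)-L_m^*]\le\delta_m$, then
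\[
\E[L_n(w_m)-L_n^*]\le\delta_m+\frac{n-m}{n}\,(2V_{n-m}+V_m).
\]
\end{theorem}

\begin{proof}
Let $\tilde L$ be the empirical risk on the $n-m$ new samples, and put $\theta=(n-m)/n$, $U=\sup|L_m-L|$ and $\tilde U=\sup|\tilde L-L|$. The number $c=\E[L_m^*]$ satisfies $c\le\E[L_m(w)]=L(w)$ for every $w\in\mathcal H$, so
\begin{equation}\label{eq:sandwich}
c-\tilde U\;\le\;\tilde L\;\le\;L_m+U+\tilde U\qquad\text{on }\mathcal H.
\end{equation}
Insert these bounds into $L_n=(1-\theta)L_m+\theta\tilde L$ and take expectations:
\begin{align*}
\E[L_n(w_m)]&\le\E[L_m(w_m)+\theta(U+\tilde U)]\le c+\delta_m+\theta(V_m+V_{n-m}),\\
\E[L_n^*]&\ge\E[(1-\theta)L_m^*+\theta(c-\tilde U)]\ge c-\theta V_{n-m}.
\end{align*}
Subtracting the second line from the first gives the claim.
\end{proof}

Since $V_n\ge0$, the bound \eqref{eq:old1} follows.

\subsection{Computational Complexity}
When the sample is doubled, the old and new parts have the same statistical accuracy. This gives the main theorem.

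\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:stat} and~\ref{ass:rate} hold with $V_k=\gamma k^{-\alpha}$, where $\gamma>0$ and $\alpha\ge0$. Let $n=2m$, and start the solver on $L_n$ at a point $w_m$ with $\E[L_m(w_m)-L_m^*]\le V_m$. Then $\E[L_n(w^{(T)})-L_n^*]\le V_n$ whenever
\[
T\ge\left[\frac52\,2^\alpha\right]^{1/\zeta},
\]
and in particular whenever \eqref{eq:old2} holds.
\end{theorem}

\begin{proof}
By Assumption~\ref{ass:rate} and Theorem~\ref{th:warm},
\[
\E[L_n(w^{(T)})-L_n^*]\le T^{-\zeta}\Big(V_m+\frac32V_m\Big)=T^{-\zeta}\,\frac52\,2^\alpha V_n\le V_n.\qedhere
\]
\end{proof}

The conclusion for one stage is the hypothesis for the next, so Algorithm~\ref{alg} ends within the statistical accuracy of the full sample. If an iteration on $n$ samples costs at most $n$ gradient evaluations, the loop costs at most $T(2m_0+4m_0+\dots+N)<2TN$ evaluations.

\begin{algorithm}[h]
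\caption{The doubling scheme of \cite{MR,AAA}, with the iteration count of Theorem~\ref{th:main}}\label{alg}
\begin{algorithmic}
\Require $N=2^Km_0$ samples and a point $w$ with $\E[L_{m_0}(w)-L_{m_0}^*]\le V_{m_0}$
\Ensure $\E[L_N(w)-L_N^*]\le V_N$
\State $T\gets\lceil(5\cdot2^{\alpha-1})^{1/\zeta}\rceil$
\For{$n=2m_0,4m_0,\dots,N$}
\State $w\gets$ the result of $T$ iterations on $L_n$ started at $w$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Examples}\label{sec:examples}
The proofs above are complete. The following three calculations, all with $\mathcal H=[-1,1]$, serve only to compare them with other approaches.

\paragraph{Unbiasedness cannot simply be dropped.}
Let $n=2m$, and consider the deterministic functions
\[
L(w)=V_m\big(3+\tfrac32w\big),\qquad L_m(w)=L(w)-V_mw,\qquad \tilde L(w)=L(w)+V_mw .
\]
Then $L_n=L$, and the uniform deviations of $L_m,\tilde L,L_n$ from $L$ are $V_m,V_m,0$. The point $w=1$ has error $V_m$ for $L_m$ and error $3V_m$ for $L_n$. The latter exceeds \eqref{eq:old1} whenever $V_n<V_m$. Hence triangle inequalities and the sizes of these deviations cannot by themselves prove \eqref{eq:old1}.

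\paragraph{The bound of \cite{DLH} needs an independent warm start.}
Let $\ell(w,z)=1+wz$, where the $z_i$ are independent fair signs. Assumption~\ref{ass:stat} holds with $V_k=k^{-1/2}$ by the Cauchy--Schwarz inequality. Take $m=2$ and $n=3$. Set $w_2=-z_1$ if $z_1=z_2$, and $w_2=z_3$ otherwise. This point minimizes $L_2$. Its error for $L_3$ is $0$ in the first case and $2/3$ in the second, so the mean error is $1/3>V_2/3$. Theorem~\ref{th:warm} allows such warm starts.

\paragraph{The fourth difference in \cite{AAA}.}
The original proof of \eqref{eq:old1} uses the estimate
\[
\E|L_m(w_n^*)-L_n(w_n^*)|\le\tfrac{n-m}{n}(V_{n-m}+V_n),
\]
which can fail. In the preceding model take $m=1$ and $n=5$, and let $\tilde z$ be the average of $z_2,\dots,z_5$. Since $|w_5^*|=1$, the left side is $\frac45\E|z_1-\tilde z|=\frac45\E[1-z_1\tilde z]=\frac45$. The right side is $\frac45\big(\frac12+\frac1{\sqrt5}\big)<\frac45$. Theorem~\ref{th:warm} shows that \eqref{eq:old1} is nevertheless true as stated.

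\section{Discussion}\label{sec:discussion}
The proof in \cite{DLH} splits the error into three differences. One is the old optimization error, and each of the other two needs its own probabilistic argument.
\begin{enumerate}
\item The difference $L_n(w_m)-L_m(w_m)$ is bounded by a lemma, deferred to an appendix, that conditions on the old sample. This relies on the new samples being independent of the old ones and of $w_m$.
\item The difference $L_m^*-L_n^*$ is bounded by $\E[L_m^*]\le\E[L_n^*]$, which is justified there only by the inclusion of the samples. The inequality does not hold sample by sample. Its standard proof for general $m<n$ writes $L_n$ as an average over subsamples and uses that they all have the same law; see \cite{MMW}.
\end{enumerate}
In our proof, \eqref{eq:sandwich} replaces both arguments, so there is no conditioning, no symmetry argument and no auxiliary lemma. The earlier proof is itself short, and the saving is exactly these two ingredients. Removing them also lets the proof cover arbitrary warm starts and any dependent samples that satisfy Assumption~\ref{ass:stat}. The price is in the constant: where \cite{DLH} applies, it gives $3/2$ in place of $5/2$ in Theorem~\ref{th:main}.

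Like the original result, Theorem~\ref{th:main} is conditional on Assumption~\ref{ass:rate}. That assumption differs from the usual $\mathcal O(1/T)$ guarantee for gradient descent on smooth convex functions, which involves the initial distance to a minimizer rather than the initial error. We do not claim that gradient descent or ADAM satisfies it in general.

\section*{Acknowledgments}
Apart from the smaller constants and weaker hypotheses, the two theorems are those of \cite{AAA}. Splitting $L_n$ into old and new samples, and the upper half of \eqref{eq:sandwich}, follow \cite{DLH,MR}. The inequality $\E[L_m^*]\le\inf L$ is classical in stochastic programming \cite{MMW}. The step added here is to apply that inequality to the new samples alone, which gives the lower half of \eqref{eq:sandwich}.

\end{document}
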